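# A Feasible-Point Approach for Proving Performance Guarantees in Electric Vehicle Charging

Claude

*Autonomous unpublished manuscript*

**Abstract.** Demand charges tie the electricity bill of a charging station to its random peak load. Chen, He, and Zhou (2024) approximate the resulting stochastic program by an exponential cone program (ECP). Their main theorem bounds the optimality gap of the ECP schedule when chargers are unlimited and arrivals are independent Poisson. We give a shorter, self-contained proof of this theorem, with the same assumptions and the same bound. The proof uses the ECP constraints as written. One pointwise inequality shows that the objective at any feasible point is at least the expected cost of its schedule, and one explicit feasible point supplies the error term. No reformulation of the ECP and no auxiliary lower-bounding model are needed. The same inequality gives their upper bound for limited chargers without ambiguity sets or strong duality. If energy prices are nonnegative and each customer type has a positive service level, the same feasible point also gives a performance guarantee for limited chargers.

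*Key words:* exponential cone programming, performance guarantee, expected maximum, demand charge, electric vehicle

## 1. Introduction

A provider of electric vehicle (EV) charging pays for the energy it draws and also pays a *demand charge* proportional to its peak load. With random arrivals, the cost of a schedule therefore contains the expected maximum of many dependent loads. This term makes the scheduling problem a difficult stochastic program (SP).

Chen, He, and Zhou (2024), henceforth CHZ, replace the SP by an exponential cone program (ECP), called ECP-U for unlimited chargers and ECP-C for limited chargers. Their main theorem (Theorem 1) states that an optimal schedule of ECP-U is optimal for the SP up to an additive error that can be computed from the data.

Their proof passes through an intermediate nonlinear model. They bound the expected cost by a log-sum-exp function and identify the minimization of this function with ECP-U through three nested epigraph reformulations. They then introduce a deterministic lower bound and compare the true, upper, and lower cost functions at two schedules, each with its own optimal scale parameter.

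In this paper, we show that the intermediate model can be dropped. Our contributions are as follows:

- We prove Theorem 1 of CHZ in full from one pointwise inequality and one feasible point. The key is that a point used only for comparison need not be computable. We set one ECP variable equal to the *true expected peak load* of an optimal schedule. The ECP objective then equals the optimal cost plus the error term exactly.
- We deduce from the same inequality that ECP-C bounds the capacitated SP from above (Proposition 3 of CHZ). Summing the linear constraints of ECP-C replaces three ambiguity sets, three auxiliary results, and the appeals to strong duality.
- We extend the guarantee to ECP-C when energy prices are nonnegative and each customer type has service level at least $q>0$. The optimal cost is then multiplied by $1/q$ in the bound. CHZ give no performance guarantee for ECP-C.

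We discuss earlier work in §2 and state the model in §3. The complete proof of the main theorem is in §4.1. We treat limited chargers in §4.2 and conclude in §5. Appendix A contains the proofs for §4.2, on which the main theorem does not depend.

## 2. Literature Review

The closest work is CHZ, to whom the model, both ECPs, and the main theorem are due. We know of no other proof of that theorem. We retain several of their ingredients: the Poisson moment-generating function (MGF), the bound of a maximum by a sum of exponentials, the comparison with an optimal schedule, and the replacement of each charging speed by its upper limit. Our proof differs in that it never eliminates the auxiliary variables of the ECP or determines their optimal values. Related work includes Chen and Sim (2025), who build ECP approximations for robust exponential utility models, and Liu et al. (2026), who prove guarantees for EV charging under a fairness objective. The ambiguity set that CHZ use for ECP-C is adapted from Chen et al. (2019).

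Our argument also draws on the literature on bounds for expectations. Dominating a cost pointwise by a function with a known mean is a classical method in stochastic programming (see Maggioni and Spinelli 2026, §2.3). For maxima, Lai and Robbins (1976) use a threshold plus the sum of the excesses over it, and our pointwise inequality is an exponential version of theirs. Its tangent-line step also underlies the representation of entropic risk as an optimized certainty equivalent (Ben-Tal and Teboulle 2007). MGF bounds on expected maxima are standard (Boucheron et al. 2013, §2.5). We claim no new probabilistic inequality, and we use none of these results without proof.

**Notation.** We write $[N]=\{1,\dots,N\}$. Vectors and arrays are in boldface, inequalities between them are componentwise, and a prime denotes the transpose. Random quantities carry a tilde. Let $\phi(r)\triangleq\exp(r)-1-r$. This function is nonnegative on $\mathbb R$ and increasing on $[0,\infty)$.

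## 3. The Stochastic Programming Model

We recall the model of CHZ, which has $T$ periods, $V$ customer types, and $C$ chargers.

**EV arrivals.** A customer of type $v$ stays during the periods $\mathcal T_v=\{s_v,\dots,\tau_v\}\subseteq[T]$ and requires energy $u_v$. The types present in period $t$ form the set $\mathcal V_t=\{v: t\in\mathcal T_v\}$. The numbers $\tilde w_v$ of customers seeking service are independent Poisson variables with means $\lambda_v$. Of these customers, $\tilde z_v$ are admitted. If $C=\infty$, then $\tilde{\boldsymbol z}=\tilde{\boldsymbol w}$. If $C<\infty$, we allow any admission rule for which, almost surely,

$$
\boldsymbol 0\le\tilde{\boldsymbol z}\le\tilde{\boldsymbol w},\qquad \sum_{v\in\mathcal V_t}\tilde z_v\le C\quad\forall t\in[T]. \tag{1}
$$

**Decisions.** A schedule $\boldsymbol x$ draws $x_{v,t}$ units of electricity for each type-$v$ vehicle in period $t\in\mathcal T_v$. Given an efficiency $\eta\in(0,1]$ and a speed limit $K$, the feasible schedules are

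$$
\mathcal X\triangleq\Big\{\boldsymbol x:\ \sum_{t\in\mathcal T_v}\eta x_{v,t}=u_v\ \ \forall v\in[V],\quad 0\le x_{v,t}\le K/\eta\ \ \forall v\in[V],\,t\in\mathcal T_v\Big\}.
$$

Each type satisfies $0\le u_v\le K|\mathcal T_v|$, so $\mathcal X$ is nonempty. Every $\boldsymbol x\in\mathcal X$ obeys

$$
0\le x_{v,t}\le m_v\triangleq\min\{u_v,K\}/\eta. \tag{2}
$$

**Total cost.** The load in period $t$ is $f_t(\boldsymbol x,\boldsymbol z)\triangleq\sum_{v\in\mathcal V_t}x_{v,t}z_v$. With unit demand charge $d\ge0$ and energy prices $e_t$, the cost is

$$
c(\boldsymbol x,\boldsymbol z)\triangleq d\max_{t\in[T]}f_t(\boldsymbol x,\boldsymbol z)+\sum_{t\in[T]}e_tf_t(\boldsymbol x,\boldsymbol z).
$$

**Model formulation.** The SP minimizes the continuous function $\pi(\boldsymbol x)\triangleq\mathbb E[c(\boldsymbol x,\tilde{\boldsymbol z})]$ over the compact set $\mathcal X$. Let $\boldsymbol x^*$ be a minimizer and $\pi^*\triangleq\pi(\boldsymbol x^*)$.

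## 4. Guarantees for the Exponential Cone Programming Approximations

We first prove the main theorem, which concerns $C=\infty$. We then reuse its two steps for $C<\infty$.

### 4.1. The Uncapacitated Case

Summing the Poisson series gives $\mathbb E[\exp(\theta(\tilde w_v-\lambda_v))]=\exp(\lambda_v\phi(\theta))$ for all real $\theta$. By independence, for any real array $\boldsymbol x$ and any $\mu>0$,

$$
\mathbb E\big[\exp\big(f_t(\boldsymbol x,\tilde{\boldsymbol w}-\boldsymbol\lambda)/\mu\big)\big]=\exp\Big(\sum_{v\in\mathcal V_t}\lambda_v\phi(x_{v,t}/\mu)\Big). \tag{3}
$$

The approximation of CHZ is

$$
\inf_{\boldsymbol x\in\mathcal X,\ \kappa,\ \gamma,\ \mu>0,\ \boldsymbol\xi,\ \boldsymbol\zeta}\quad d(\kappa+\gamma)+\sum_{t\in[T]}e_tf_t(\boldsymbol x,\boldsymbol\lambda) \tag{ECP-U}
$$

subject to

$$
f_t(\boldsymbol x,\boldsymbol\lambda)\le\gamma\qquad\forall t\in[T], \tag{4a}
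$$

$$
\mu\exp(x_{v,t}/\mu)\le\xi_{v,t}\qquad\forall t\in[T],\ v\in\mathcal V_t, \tag{4b}
$$

$$
\mu\exp\Big(\Big(-\kappa+\sum_{v\in\mathcal V_t}\lambda_v(\xi_{v,t}-x_{v,t}-\mu)\Big)\Big/\mu\Big)\le\zeta_t\qquad\forall t\in[T], \tag{4c}
$$

$$
\sum_{t\in[T]}\zeta_t\le\mu. \tag{4d}
$$

Our first step reads the upper bound in Proposition 1 of CHZ directly from these constraints.

**PROPOSITION 1.** *If $\mu>0$ and (4a)–(4d) hold, whether or not $\boldsymbol x\in\mathcal X$, then $\mathbb E[\max_t f_t(\boldsymbol x,\tilde{\boldsymbol w})]\le\kappa+\gamma$. In particular, when $C=\infty$, the objective of ECP-U at any feasible point is at least $\pi(\boldsymbol x)$.*

*Proof.* Let $\tilde W_t\triangleq\mu\exp\big((f_t(\boldsymbol x,\tilde{\boldsymbol w}-\boldsymbol\lambda)-\kappa)/\mu\big)>0$. Constraint (4b) says that $\mu\phi(x_{v,t}/\mu)\le\xi_{v,t}-x_{v,t}-\mu$, so (3) and (4c) give $\mathbb E[\tilde W_t]\le\zeta_t$. By (4a) and $r\le\exp(r)-1$, for every $t$,

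$$
f_t(\boldsymbol x,\tilde{\boldsymbol w})-\gamma-\kappa\ \le\ f_t(\boldsymbol x,\tilde{\boldsymbol w}-\boldsymbol\lambda)-\kappa\ \le\ \tilde W_t-\mu\ \le\ \sum_{s\in[T]}\tilde W_s-\mu .
$$

The last expression does not depend on $t$ and has nonpositive mean by (4d). Maximizing over $t$ and taking expectations proves the first claim. The second follows because $\mathbb E[f_t(\boldsymbol x,\tilde{\boldsymbol w})]=f_t(\boldsymbol x,\boldsymbol\lambda)$. □

It remains to find one feasible point with a small objective. For $\mu>0$, write

$$
A_t(\mu)\triangleq\sum_{v\in\mathcal V_t}\lambda_v\phi(m_v/\mu),\qquad B(\mu)\triangleq\mu\ln\sum_{t\in[T]}\exp(A_t(\mu)).
$$

**THEOREM 1 (CHZ, Theorem 1).** *Let $C=\infty$, and let $\bar{\boldsymbol x}$ be the schedule in any optimal solution to ECP-U. Then*

$$
\pi(\bar{\boldsymbol x})-\pi^*\ \le\ d\inf_{\mu>0}B(\mu)\ =\ d\inf_{\mu>0}\ \mu\ln\sum_{t\in[T]}\exp\Big(\sum_{v\in\mathcal V_t}\lambda_v\,\phi\Big(\frac{\min\{u_v,K\}}{\mu\eta}\Big)\Big).
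$$

*Proof.* Fix any $\mu>0$. Take $\boldsymbol x=\boldsymbol x^*$ and

$$
\begin{aligned}
\gamma&=\mathbb E\big[\max_t f_t(\boldsymbol x^*,\tilde{\boldsymbol w})\big], &\qquad \kappa&=B(\mu),\\
\xi_{v,t}&=\mu\exp(x^*_{v,t}/\mu), & \zeta_t&=\mu\exp\big(A_t(\mu)-\kappa/\mu\big).
\end{aligned} \tag{5}
$$

Constraint (4a) holds because each load is at most the peak load. Constraints (4b) and (4d) hold with equality. Constraint (4c) holds because, by (2),

$$
\xi_{v,t}-x^*_{v,t}-\mu=\mu\phi(x^*_{v,t}/\mu)\le\mu\phi(m_v/\mu).
$$

The objective at this feasible point is exactly $\pi^*+dB(\mu)$. The objective at an optimal solution is no larger, and it is at least $\pi(\bar{\boldsymbol x})$ by Proposition 1. Hence $\pi(\bar{\boldsymbol x})\le\pi^*+dB(\mu)$ for every $\mu>0$. □

**REMARK 1.** The smallest feasible value of $\gamma$ is $\max_t f_t(\boldsymbol x,\boldsymbol\lambda)$. The proof of CHZ uses this value and relates the resulting deterministic cost to the SP afterward. The choice in (5) puts $\pi^*$ into the objective from the start. Their epigraph reformulations remain useful for explaining how ECP-U is found, but the guarantee does not require them.

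**REMARK 2.** The proof never selects an optimal $\mu$, so it does not require any infimum over $\mu$ to be attained. It also applies to any feasible point whose objective is within $\varepsilon$ of the optimal value of ECP-U, with $\varepsilon$ added to the bound.

### 4.2. The Capacitated Case

For $C<\infty$, CHZ introduce an array $\boldsymbol y$ indexed like $\boldsymbol x$ and solve

$$
\inf\quad d(\kappa+\gamma+\alpha+\boldsymbol\beta'\boldsymbol\lambda)+a+\boldsymbol b'\boldsymbol\lambda \tag{ECP-C}
$$

over $\boldsymbol x\in\mathcal X$, $\mu>0$, nonnegative $\boldsymbol y,\boldsymbol\beta,\boldsymbol b,\boldsymbol\rho,\boldsymbol\nu$, and unrestricted $\kappa,\gamma,\alpha,a,\boldsymbol\xi,\boldsymbol\zeta$. The constraints are (4a)–(4d) with $\boldsymbol y$ in place of $\boldsymbol x$, together with

$$
C\sum_{k\in[T]}\rho_t^k\le\alpha\quad\forall t\in[T],\qquad x_{v,t}-y_{v,t}-\beta_v\le\sum_{k\in\mathcal T_v}\rho_t^k\quad\forall t\in[T],\ v\in\mathcal V_t, \tag{6a}
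$$

$$
C\sum_{k\in[T]}\nu_k\le a,\qquad \sum_{t\in\mathcal T_v}e_tx_{v,t}-b_v\le\sum_{k\in\mathcal T_v}\nu_k\quad\forall v\in[V]. \tag{6b}
$$

CHZ derive this program through distributionally robust optimization. To verify its upper bound, it suffices to weight (6a) and (6b) by the admitted arrivals, sum, and apply Proposition 1.

**PROPOSITION 2 (CHZ, Proposition 3).** *When $C<\infty$ and (1) holds, the objective of ECP-C at any feasible point is at least $\pi(\boldsymbol x)$, and hence at least $\pi^*$.*

We next rescale $\gamma$ in (5) to account for lost customers. Let $J_C$ and $J_U$ denote the optimal values of ECP-C and ECP-U. Part (i) below is Theorem 2 of CHZ. We include it, with their argument, because part (ii) uses it.

**THEOREM 2.** *Suppose $e_t\ge0$ for all $t\in[T]$.*

*(i) The value $J_C$ is nondecreasing in $C$ and converges, as $C\to\infty$, to a limit no larger than $J_U$.*

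*(ii) Let $C<\infty$, let (1) hold, and suppose $\mathbb E[\tilde{\boldsymbol z}]\ge q\boldsymbol\lambda$ for some $q\in(0,1]$. Then the schedule $\bar{\boldsymbol x}$ in any optimal solution to ECP-C satisfies*

$$
\pi(\bar{\boldsymbol x})\le\frac{\pi^*}{q}+d\inf_{\mu>0}B(\mu).
$$

The number $q$ is a lower bound on the service level of each type, that is, on the ratio of its expected admissions to its expected arrivals. It can be computed in advance under a natural admission rule. Let $\tilde N_t\triangleq\sum_{v\in\mathcal V_t}\tilde w_v$, which is Poisson with mean $\sum_{v\in\mathcal V_t}\lambda_v$.

**LEMMA 1.** *Suppose $C$ is a positive integer and a customer is turned away only when all chargers are occupied in the period of arrival. Then $\mathbb E[\tilde{\boldsymbol z}]\ge q\boldsymbol\lambda$ with $q=\min_{t\in[T]}\mathbb P[\tilde N_t\le C-1]>0$.*

This value of $q$ tends to one as $C\to\infty$, and at $q=1$ the bound of Theorem 2(ii) has the form of Theorem 1.

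## 5. Conclusions and Future Work

We prove the performance guarantee of CHZ by checking the constraints of ECP-U twice: once to bound the expected peak load, and once to verify a feasible point built from an optimal schedule of the SP. The first check also gives their capacitated upper bound. With nonnegative energy prices and a service level of at least $q>0$ for each type, the second gives a guarantee for ECP-C.

The factor $1/q$ can be large at a congested station, because our comparison point makes no use of the capacity variables $\boldsymbol\rho$ and $\boldsymbol\nu$. A feasible point that exploits them may give a sharper guarantee in that regime.

## References

Ben-Tal A, Teboulle M (2007) An old-new concept of convex risk measures: The optimized certainty equivalent. *Mathematical Finance* 17(3):449–476.

Boucheron S, Lugosi G, Massart P (2013) *Concentration Inequalities: A Nonasymptotic Theory of Independence* (Oxford University Press).

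Chen L, He L, Zhou Y (2024) An exponential cone programming approach for managing electric vehicle charging. *Operations Research*, doi:10.1287/opre.2023.2460. Result numbers refer to the version dated March 30, 2023.

Chen L, Sim M (2025) Robust CARA optimization. *Operations Research*, doi:10.1287/opre.2021.0654.

Chen Z, Sim M, Xu H (2019) Distributionally robust optimization with infinitely constrained ambiguity sets. *Operations Research* 67(5):1328–1344.

Lai TL, Robbins H (1976) Maximally dependent random variables. *Proceedings of the National Academy of Sciences* 73(2):286–288.

Liu J, Zhang H, Zhang J (2026) Proportional fairness at departure: Asymptotically optimal electric vehicle charging. arXiv preprint arXiv:2612.44775.

Maggioni F, Spinelli A (2026) A survey on bounding techniques for stochastic optimization problems. arXiv preprint arXiv:2612.50172.

## Appendix A: Proofs

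*Proof of Proposition 2.* By (1), every nonnegative $\boldsymbol r\in\mathbb R^T$ satisfies

$$
\sum_{v\in[V]}\tilde z_v\sum_{k\in\mathcal T_v}r_k=\sum_{k\in[T]}r_k\sum_{v\in\mathcal V_k}\tilde z_v\le C\sum_{k\in[T]}r_k. \tag{7}
$$

Multiply the second inequality of (6a) by $\tilde z_v$ and sum over $v\in\mathcal V_t$. The terms containing $\boldsymbol\beta$ and $\boldsymbol\rho$ are nonnegative, so their sums can be extended to all $v\in[V]$. Applying (7) with $r_k=\rho_t^k$ and the first inequality of (6a) gives

$$
f_t(\boldsymbol x,\tilde{\boldsymbol z})\le f_t(\boldsymbol y,\tilde{\boldsymbol z})+\boldsymbol\beta'\tilde{\boldsymbol z}+\alpha\qquad\forall t\in[T].
$$

Likewise, multiplying the second inequality of (6b) by $\tilde z_v$, summing over $v\in[V]$, and applying (7) with $\boldsymbol r=\boldsymbol\nu$ gives $\sum_te_tf_t(\boldsymbol x,\tilde{\boldsymbol z})\le\boldsymbol b'\tilde{\boldsymbol z}+a$. Since $\boldsymbol y,\boldsymbol\beta,\boldsymbol b\ge\boldsymbol 0$ and $\tilde{\boldsymbol z}\le\tilde{\boldsymbol w}$, we obtain

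$$
c(\boldsymbol x,\tilde{\boldsymbol z})\le d\Big(\max_t f_t(\boldsymbol y,\tilde{\boldsymbol w})+\alpha+\boldsymbol\beta'\tilde{\boldsymbol w}\Big)+a+\boldsymbol b'\tilde{\boldsymbol w}.
$$

Take expectations and apply Proposition 1 to $\boldsymbol y$. □

*Proof of Theorem 2.* (i) The parameter $C$ appears only in the first inequalities of (6a) and (6b), which tighten as $C$ grows. Thus $J_C$ is nondecreasing. Any feasible point of ECP-U extends to a feasible point of ECP-C with the same objective: take $\boldsymbol y=\boldsymbol x$ and $b_v=\sum_{t\in\mathcal T_v}e_tx_{v,t}\ge0$, and set $a,\alpha,\boldsymbol\beta,\boldsymbol\rho,\boldsymbol\nu$ to zero. Hence $J_C\le J_U$. Moreover, $J_C\ge0$ by Proposition 2 and $J_U<\infty$ by (5), so $J_C$ converges.

(ii) Here $\boldsymbol x^*$ and $\pi^*$ refer to the capacitated SP. Fix $\mu>0$ and use the point (5) with $\gamma$ replaced by $q^{-1}\mathbb E[\max_t f_t(\boldsymbol x^*,\tilde{\boldsymbol z})]$. Since $\boldsymbol x^*\ge\boldsymbol 0$,

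$$
f_t(\boldsymbol x^*,\boldsymbol\lambda)\le q^{-1}\,\mathbb E[f_t(\boldsymbol x^*,\tilde{\boldsymbol z})]\le\gamma, \tag{8}
$$

so (4a) holds. Constraints (4b)–(4d) hold as before, because their verification used only $\boldsymbol x^*\in\mathcal X$. By the first inequality of (8) and $e_t\ge0$, the objective at this point is at most $\pi^*/q+dB(\mu)$. Proposition 2 and part (i) now give

$$
\pi(\bar{\boldsymbol x})\le J_C\le J_U\le\pi^*/q+dB(\mu).
$$

Take the infimum over $\mu>0$. □

*Proof of Lemma 1.* Fix $v$ and let $t=s_v$. If a type-$v$ customer is turned away, then $\tilde N_t$ counts that customer and the $C$ customers at the chargers, so $\tilde N_t\ge C+1$. Hence $\tilde z_v=\tilde w_v$ whenever $\tilde N_t\le C$. The variables $\tilde w_v$ and $\tilde N_t-\tilde w_v$ are independent, and $k\,\mathbb P[\tilde w_v=k]=\lambda_v\mathbb P[\tilde w_v=k-1]$ for $k\ge1$. Therefore

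$$
\mathbb E[\tilde z_v]\ge\sum_{k\ge1}k\,\mathbb P[\tilde w_v=k]\,\mathbb P[\tilde N_t-\tilde w_v\le C-k]=\lambda_v\,\mathbb P[\tilde N_t\le C-1]\ge q\lambda_v.
$$

Finally, $q>0$ because $C\ge1$ and every Poisson variable equals zero with positive probability. □
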